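# Order-Optimal Online Algorithms for Distributed File-Bundle Caching with Large Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed file-bundle caching, an online algorithm manages $m$ caches of size $k$, and a query of up to $l$ files is a miss unless one cache holds all of them. The benchmark is an offline algorithm with one cache of size $k$. For $m=l+1$, Qin and Etesami obtained the competitive ratios $l^2+l$ (deterministic) and $O(l\log l)$ (randomized), and asked for better algorithms or tight lower bounds. We give both, assuming $l\ge2$ and $k\ge l^2$. The optimal deterministic ratio is $\Theta(k/m+l\log\log l)$ for $m\le l$, and
$$\Theta\left(1+l\ln\Big(1+\frac{\ln l}{\ln(em/l)}\Big)\right)\qquad\text{for } l<m\le\max\{l2^{\sqrt l},\,k/l\}.$$
It is therefore determined up to absolute constants for every $m$ and $l$ once $k$ is large. In particular, it is $\Theta(l\log\log l)$ for $m=l+1$. The optimal randomized ratio is $\Theta(l\log k/\log 2m)$ for $m\le l$, and $\Theta(l\log l/\log m)$ for $l+\sqrt l\le m\le l2^{\sqrt l}$. Our algorithms change the caches only after a miss and fetch only files of the missed query.

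## 1 Introduction

A cache keeps a few files close to the processor so that most requests avoid slow storage. In data grids, a task often needs several files at once and cannot start until all of them are present [7]. When the grid has several sites, the task may run at any site whose cache holds the whole bundle. It is of no use that the files are present at different sites.

Qin and Etesami [8] formalized this as online *distributed file-bundle caching*. The basic question is how far additional caches can make up for not knowing the future. They showed that $l+1$ caches give a competitive ratio independent of the cache size. By their own estimate, their method needs exponentially many caches in $l$ to reach the ratio $O(l)$, and they suggested that this might reflect a real obstacle. They left lower bounds and better algorithms as open problems.

We determine the trade-off for deterministic algorithms with large caches, and for randomized algorithms over most of the range. The exponential cost is not inherent. For $k\ge l^2$, the ratio $O(l)$ is achieved deterministically with $l^2$ caches, and by a randomized algorithm with $\lceil l+\sqrt l\rceil$ caches.

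### 1.1 Related Work

For ordinary paging, the optimal ratio is $k$ for deterministic algorithms [9] and $\Theta(\log k)$ for randomized ones [5]. The effect of a larger online cache is studied in [9, 12]. Our phases and marks, and the outline of our adversary's rounds, follow these papers and their adaptation to bundles in [8].

The closest work is [8], and we know of no later bounds for its distributed problem. There, the $m$ caches simulate one larger *virtual cache*, meaning that every $l$ pages of the virtual cache lie together in some real cache. We use this device as a component in Section 4.1, and a variant of it in Section 3.2.

Parallel online solutions have been studied for scheduling [1] and bin packing [4]. In those problems the best solution is chosen once, at the end, whereas here a different cache may answer each query. The multi-cache paging model of [11] does not involve bundles.

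A query is a miss exactly when it meets the complement of every cache, so hypergraph transversals arise naturally. We borrow two classical ideas from that subject (see also [3]). Disjoint complete hypergraphs have no small transversal, as in Turán's construction [10]. Random sampling produces small transversals, as in Alon [2]. The additional difficulty here is to maintain such a set system online, when an evicted page returns only if the adversary requests it.

### 1.2 Contributions and Organization

Throughout, $l\ge2$ and $k\ge l^2$. The construction of [8] also needs $k\ge l^2$ to enlarge the cache. All implied constants are absolute, and $\log\log l$ stands for $\ln\ln(4l)$. For $m>l$, put
$$\Lambda=\Lambda(m,l)=\ln\Big(1+\frac{\ln l}{\ln(em/l)}\Big).$$
This is $\Theta(\log\log l)$ for $m=l+1$ and $\Theta(\log l/\log m)$ for $m\ge l^2$. Theorems 3.1, 3.2, 4.1 and 4.2 give the following bounds on the optimal competitive ratio.

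| Number of caches | Deterministic | Randomized |
|---|---|---|
| $m\le l$ | $\Theta(k/m+l\log\log l)$ | $\Theta(l\log k/\log 2m)$ |
| $l<m<l+\sqrt l$ | $\Theta(l\log\log l)$ | $\Omega(l)$ and $O(l\log\log l)$ |
| $l+\sqrt l\le m\le l2^{\sqrt l}$ | $\Theta(l\Lambda)$ | $\Theta(l\log l/\log m)$ |
| $m>l2^{\sqrt l}$ | $O(1+l\log l/\log m)$, tight if $k\ge ml$ | $O(1+l\log l/\log m)$ |

Three consequences stand out.

1. The least number of caches for which the ratio is bounded independently of $k$ is exactly $l+1$, even with randomization.
2. With $l+1$ caches, the deterministic ratio falls from $l^2+l$ to the optimal $\Theta(l\log\log l)$. This is asymptotically below the previous randomized bound.
3. A deterministic ratio of $O(1)$ for all $k\ge l^2$ takes $l^{\Theta(l)}$ caches.

Section 2 defines the problem. Sections 3 and 4 treat deterministic and randomized algorithms, each with its lower bounds. Section 5 lists the cases left open. Appendix I evaluates the integrals used in Section 3.

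## 2 Problem Formulation

Pages (files) have unit size and come from a set that may be arbitrarily large. There are $m$ caches, initially empty, and cache $i$ holds a set $C^i_t$ of at most $k$ pages at time $t$. A query $Q_t$ is a nonempty set of at most $l$ pages.

The query is a *hit* if $Q_t\subseteq C^i_t$ for some $i$, and then no cache changes. Otherwise it is a *miss* and costs one. After a miss, the algorithm chooses new contents $C^i_{t+1}\subseteq C^i_t\cup Q_t$, at least one of which contains $Q_t$.

Let $\mathrm{OPT}$ be the least cost of an offline algorithm with one cache of size $k$ under the same rules. An online algorithm is $r$-competitive if $\mathbb E[\mathrm{ALG}]-r\cdot\mathrm{OPT}$ is bounded above over all query sequences. The sequence is fixed before the algorithm's random choices.

**Remark 1.** This is the model of [8], except that we allow empty slots. That is only a convenience. Our analyses remain valid if discarded pages stay in a cache until their space is needed, provided that in Algorithm 2 a page overwritten in the archive is overwritten in every cache.

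**Lemma 2.1.** *Divide time into consecutive intervals, and let $P_j$ be any set of pages requested in interval $j$. Put $w_j=\max\{0,|P_{j-1}\cup P_j|-k\}$. Then $\sum_{j\ge2}\lceil w_j/l\rceil\le2\,\mathrm{OPT}$.*

*Proof.* During intervals $j-1$ and $j$, the offline algorithm fetches at least $w_j$ pages, and it fetches at most $l$ per miss. Each miss is counted for at most two values of $j$. ∎

A *$d$-team* is a collection of $\binom{2d-1}{d}\le4^{d-1}$ caches, indexed by the $d$-subsets of $[2d-1]=\{1,\dots,2d-1\}$.

**Lemma 2.2.** *For every $A\subseteq[2d-1]$, at least $d-|A|$ indices of a $d$-team are disjoint from $A$.*

*Proof.* If $|A|<d$, their number is $\binom{2d-1-|A|}{d}\ge d-|A|$. Otherwise there is nothing to prove. ∎

## 3 Deterministic Distributed Caching

**Theorem 3.1.** *Let $l\ge2$ and $k\ge l^2$. There is a deterministic algorithm with ratio $O(k/m+l\log\log l)$ if $m\le l$, and with ratio $O(1+l\Lambda)$ if $m>l$.*

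**Theorem 3.2.** *Let $l\ge2$ and $k\ge l^2$. Every deterministic algorithm has ratio $\Omega(k/m+l\log\log l)$ if $m\le l$, and ratio $\Omega(1+l\Lambda)$ if $l<m\le\max\{l2^{\sqrt l},k/l\}$.*

### 3.1 The Balanced Marking Algorithm

The algorithm ignores hits and groups the missed queries into phases of at most $\kappa$ distinct pages. We take $\kappa=k$ here and a slightly smaller value in Section 3.2.

Let $P$ be the set of pages of the previous phase, and let $M$ be the set of pages *marked* so far in the current phase. Both are initially empty. Write
$$U=P\setminus M,\qquad c=|M\setminus P|,\qquad h=c+l,\qquad x=|U|/h .$$
Within a phase, $x$ never increases. Cache $i$ holds $(P\cup M)\setminus H_i$ for a set of *holes* $H_i\subseteq U$. We arrange the holes so that a query must mark many pages in order to meet every $H_i$. A phase then cannot contain many misses.

For each $d\in\{1,2,4,8,\dots\}$ with $d\le l$, form $G_d=\lfloor m/8^d\rfloor$ many $d$-teams. All teams can be disjoint, since $\sum_dG_d4^{d-1}<m$.

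Each $d$-team keeps $2d-1$ disjoint *blocks* of pages of $U$, whose union is its *pool*. The *$d$-load* of a page is the number of pools of $d$-teams that contain it. Each cache also keeps a *private set* of pages of $U$, and the private sets are pairwise disjoint.

> **Algorithm 1: Balanced Marking.** After a miss on $Q$:
>
> 1. If $|M\cup Q|>\kappa$, start a new phase: set $P\leftarrow M$ and $M\leftarrow\emptyset$, and empty all blocks and private sets.
> 2. Add $Q$ to $M$, and delete its pages from all blocks and private sets.
> 3. Choose the holes according to the new value of $x$.
>    - *Stage 1, $x\ge\max\{m,4\}$.* Enlarge every private set to $c$ pages, keeping them disjoint. Let $H_i$ be the private set of cache $i$.
>    - *Stage 2, $4\le x<m$.* Enlarge every block of every $d$-team to $\lceil c/d\rceil$ pages. Each added page has least $d$-load among the pages of $U$ outside that team's pool. The holes of the team's cache with index $S$ are its private set together with the blocks numbered by $S$. A cache in no team has $H_i=U$.
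>    - *Stage 3, $x<4$.* Let $H_i=U$ for all $i$.

The enlargements are possible. In Stage 1 we have $|U|\ge mc$. In Stage 2 a pool has at most $(2d-1)\lceil c/d\rceil\le2h\le|U|/2$ pages.

Each cache holds at most $\kappa$ pages, because either $|H_i|\ge c$ or it holds only $M$. Finally, every cache contains $P$ when a phase begins, and within a phase a page leaves $H_i$ only when it belongs to the missed query. So the updates are legal.

Call a query a *transversal* if it meets every $H_i$ when it arrives. For $1\le z\le m$, define the increasing functions
$$\phi(z)=z\ln(em/z),\qquad \tau(z)=\tfrac1{400}\min\{zl,\phi(z)\}.$$

**Lemma 3.3.** *A transversal $Q$ satisfies $|Q\cap U|\ge m$ in Stage 1, and $|Q\cap U|\ge\tau(x)$ in Stage 2.*

*Proof.* In Stage 1 the sets $H_i$ are disjoint, which gives the first claim.

Consider Stage 2. When a page is added to the pool of a $d$-team, there are at least $|U|/2$ candidates, and their total $d$-load is at most $2hG_d$. The chosen page thus has $d$-load at most $4G_d/x+1$ afterwards. Since $x$ never increases, this bound holds for all pages with the current value of $x$.

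Fix a $d$-team, and suppose that $Q$ contains $a$ pages of its pool. By Lemma 2.2, at least $d-a$ of the team's caches have none of their blocks met by $Q$. The query must meet the private sets of these caches. So the number of pool pages in $Q$, plus the number of pages of $Q$ private to the team's caches, is at least $d$.

Summing over the $d$-teams gives $dG_d\le|Q\cap U|\,(4G_d/x+2)$. Hence
$$|Q\cap U|\ge\frac d6\min\{x,G_d\}.\tag{1}$$

If $m/x\ge16$, let $d$ be the largest power of two with $d\le l$ and $8^d\le m/(2x)$. Then $G_d\ge x$ and
$$d\ge\tfrac12\min\{l,\log_8(m/2x)\}\ge\tfrac1{10}\min\{l,\ln(em/x)\},$$
so (1) gives the claim.

If $m/x<16$, then $\tau(x)\le x/100$. For $m\ge8$ we have $G_1\ge m/16>x/16$, and (1) gives $|Q\cap U|\ge x/96$. For $m<8$ we have $|Q\cap U|\ge1>x/8$. ∎

**Lemma 3.4.** *Fix a phase, and let $h^*$ be its final value of $h$. Among its queries other than the first, the number of transversals that arrive when $|U|\ge4h^*$ is $O(k/m+h^*\log\log l)$ if $m\le l$, and $O(h^*(\Lambda+1/l))$ if $m>l$.*

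*Proof.* Such a query arrives in Stage 1 or Stage 2. By Lemma 3.3, Stage 1 contributes at most $k/m$ of them, and none if $m>l$.

A query $Q$ of this kind in Stage 2 lowers $y=|U|/h^*$ to $y'=y-|Q\cap U|/h^*\ge3$. Since $y\le x<m$, every $z\in[y',y]$ satisfies $\tau(z)\le\tau(x)\le|Q\cap U|\le l$. In particular, $h^*\int_{y'}^y dz/\tau(z)\ge1$.

The intervals of different queries do not overlap. So the number of these queries is at most $h^*\int_J dz/\tau(z)$, where $J=\{z\in[1,m]:\tau(z)\le l\}$.

Every $z\in J$ is at most $400l$. Those with $zl\le\phi(z)$ are at most $400$, and they contribute $O(1/l)$ to the integral. The remaining points contribute at most
$$400\int_1^{\min\{m,400l\}}\frac{dz}{\phi(z)}.$$
Parts (a) and (b) of Lemma A.1 complete the proof. ∎

**Proof of Theorem 3.1, first part.** Besides the queries counted in Lemma 3.4, a phase contains:

- its first query;
- at most $h^*$ queries with a page outside $P\cup M$;
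- at most $4h^*$ transversals that arrive when $|U|<4h^*$, since each marks a page of $U$.

Let $P_j$ be the set of pages of phase $j$, and define $w_j$ as in Lemma 2.1. For $j\ge2$ we have $|P_{j-1}|>\kappa-l$, so
$$h_j^*=|P_j\setminus P_{j-1}|+l\le w_j+(k-\kappa)+2l.\tag{2}$$

With $\kappa=k$ we also have $w_j\ge1$. Lemma 2.1 then shows that there are at most $2\,\mathrm{OPT}+1$ phases, and that $\sum_{j\ge2}h_j^*\le6l\,\mathrm{OPT}$. The ratio is therefore $O(k/m+l\log\log l)$ for $m\le l$, and
$$O(l+l\Lambda)\quad\text{for }m>l.\tag{3}$$
∎

### 3.2 Generalization to a Very Large Number of Caches

It remains to remove the term $l$ from (3) when $\Lambda$ is small. Let
$$q=\min\Big\{l,\Big\lfloor\frac{\ln m}{8\ln l}\Big\rfloor\Big\},$$
and let $q_0\ge4$ be an absolute constant, fixed below. If $q<q_0$, then $l=O(1)$ or $\Lambda=\Omega(1)$, and (3) already proves the theorem. So assume $q\ge q_0$. Since $l/q=O(1+l\Lambda)$, it suffices to achieve the ratio $O(l/q)$.

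We let each cache of Algorithm 1 tolerate the absence of $q$ recently requested pages. Put $b=\lfloor k/l^2\rfloor$. Keep a virtual *archive* $V$ consisting of $8l^3$ *shelves* of $b$ slots each, so that it has at least $4lk$ slots. Simulate Algorithm 1 with $l^{q+1}$ *base caches* and $\kappa=k-lb$.

For each base cache and each set of $q$ shelves, one real cache holds their union. This union has at most $k$ pages. The number of real caches is at most $l^{q+1}(8l^3)^q\le l^{8q}\le m$.

> **Algorithm 2: Balanced Marking with an Archive.** Split the whole query sequence, including hits, greedily into *epochs* of at most $2lk$ distinct pages. After a miss on $Q$:
>
> 1. Pass $Q$ to Algorithm 1.
> 2. Put each page of $Q\setminus V$ into an archive slot. The slot must be empty, or hold a page that lies outside $P\cup M$ and has not been requested in the current epoch.

At most $2lk+2k\le4lk$ pages are protected, including those of $Q$, so suitable slots exist. The real caches fetch only pages of $Q$.

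**Proof of Theorem 3.1, second part.** We count two kinds of misses.

*Misses with $Q\not\subseteq V$.* We always have $P\cup M\subseteq V$, so every cached page is in $V$. Thus the pages of any query, hit or miss, are in $V$ once it is served, and they stay there until the epoch ends.

A query with $Q\not\subseteq V$ therefore contains a page requested for the first time in its epoch. Either the offline algorithm also misses this query, or it held that page at the start of the epoch. The second case occurs at most $k$ times per epoch.

Each completed epoch costs the offline algorithm at least $(2lk-l-k)/l\ge k$ misses. Hence there are at most $2\,\mathrm{OPT}+k$ misses of this kind.

*Misses with $Q\subseteq V$.* Each base cache lacks more than $q$ pages of $Q$, since otherwise some choice of $q$ shelves would give a hit. In particular, $|Q\setminus M|>q$. Consider the misses of this kind in one phase, other than its first query.

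- At most $h^*/q$ of them have more than $q$ pages outside $P\cup M$.
- At most $5h^*/q$ arrive when $|U|<4h^*$, since at most $5h^*$ further pages are marked from then on.
- All others are transversals that arrive when $|U|\ge4h^*$. Since $\Lambda(l^{q+1},l)\le1/q$ and $q\le l$, Lemma 3.4 bounds their number by $O(h^*/q)$.

The first query adds $1\le h^*/q$. So for an absolute constant $C$,
$$\mathrm{ALG}\le2\,\mathrm{OPT}+k+\frac Cq\sum_jh_j^*.$$

By (2), $h_j^*\le w_j+3k/l$ for $j\ge2$. A completed phase contains at least $(\kappa-l)/l\ge k/(2l)$ misses, so at most $2l\,\mathrm{ALG}/k$ phases are completed. With Lemma 2.1, this gives
$$\sum_jh_j^*\le k+l+2l\,\mathrm{OPT}+6\,\mathrm{ALG}.$$
Taking $q_0\ge12C$ yields $\mathrm{ALG}\le O(l/q)\,\mathrm{OPT}+O(k)$. ∎

### 3.3 Lower Bounds for the Competitive Ratio

Every algorithm, even a randomized one, has ratio at least $1/2$. To see this, request single pages chosen uniformly from $2mk$ pages. We may therefore ignore cases in which the claimed lower bound is $O(1)$.

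**Rounds.** Fix a positive multiple $c$ of $l$. At the start of a round, the offline cache holds a $k$-set $Y$. Setting this up for the first round costs a constant.

The adversary requests $c$ pages outside $Y$ in $c/l$ queries. Let $X$ consist of $Y$ and these pages, and let $M$ initially be the last of these queries. For the rest of the round, the adversary enlarges $M$ inside $X$, keeps $|M|\le k$, and requests only subsets of $M$. Write $U=X\setminus M$ and $x=|U|/c$. The condition $|M|\le k$ is equivalent to $x\ge1$, and initially $x\ge k/c$.

**Lemma 3.5.** *The offline algorithm can serve each round with $c/l$ misses.*

*Proof.* Extend the final $M$ to a $k$-set $Y'\subseteq X$. During the first $c/l$ queries, never evict a page of $Y'$. There is room, because the $l$ pages of the last of these queries belong to $Y'$ and are not needed earlier. The cache then holds $Y'$, which serves the rest of the round and starts the next one. ∎

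We use the following sampling bound. If each of at most $m$ caches lacks at least a fraction $p$ of some set, and $t$ pages are sampled uniformly from that set with or without replacement, then
$$\mathbb E[\text{number of these caches containing the sample}]\le me^{-pt}.\tag{4}$$

Put $\lambda=\ln(2m)$. Call a cache *weak* if it lacks at least $c/2$ pages of $M$, and *strong* otherwise. Every cache lacks at least $c$ pages of $X$. So a strong cache lacks at least a fraction $1/(2x)$ of $U$.

**Lemma 3.6.** *Let $l$ be sufficiently large, $l<m\le l2^{\sqrt l}$, and $c=l\lceil16k\lambda/l^2\rceil$. Then $k/c\ge l/(17\lambda)\ge\sqrt l/17$. At all times $x\le l/(8\lambda)$, and some set $B\subseteq M$ of at most $l/4$ pages is contained in no weak cache.*

*Proof.* We have $\lambda\le\sqrt l$ and $16k\lambda/l\le c\le17k\lambda/l\le k$. This gives the first claim, and also $x\le2k/c\le l/(8\lambda)$.

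A weak cache lacks at least a fraction $c/(2k)$ of $M$. Sample $\lceil2k\lambda/c\rceil\le l/4$ pages from $M$. By (4), the expected number of weak caches containing the sample is at most $1/2$, so some sample is in none. ∎

**Proof of Theorem 3.2.** There are three adversaries.

*(i) The bound $\Omega(k/m)$ for $m\le l$.* Take $c=l$. Repeatedly choose one page of $X$ missing from each cache, add these pages to $M$, and request them together. This forces at least $\lfloor(k-l)/m\rfloor=\Omega(k/m)$ misses per round, against one offline miss.

*(ii) The bounds $\Omega(l\log\log l)$ for $m\le l$ and $\Omega(l\Lambda)$ for $l<m\le l2^{\sqrt l}$.* Assume that $l$ is large. We may also assume $m\ge l\ln l$. Indeed, extra caches only help the algorithm, $\Lambda(\lceil l\ln l\rceil,l)=\Theta(\log\log l)$, and $\Lambda=O(\log\log l)$ for every $m>l$.

Take $c$ as in Lemma 3.6. While $x\ge2$, build a query as follows. By (4), some sample of $\lceil2x\ln(m/x)\rceil$ pages of $U$ is contained in at most $x$ strong caches. For each of those caches, add one page of $U$ that it lacks. The number of pages chosen is at most
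$$2x\ln(m/x)+1+x\le2\phi(x)\le2x\lambda\le l/4.$$
Add them to $M$ and request them together with $B$. This query has at most $l$ pages and is a miss.

The query lowers $x$ to some $x'\ge x-2\phi(x)/c$, and also $x'\ge x-1\ge x/2$. On $[x',x]$ we have $\phi(z)\ge\phi(x)/2$, so $\int_{x'}^x dz/\phi(z)\le4/c$.

If the round never ends, the algorithm is not competitive. Otherwise the round contains at least $\frac c4\int_2^{k/c}dz/\phi(z)$ misses. By Lemmas 3.5, 3.6 and A.1(c), the ratio is at least
$$\frac l4\int_2^{l/(17\lambda)}\frac{dz}{\phi(z)}\ge\frac{l\Lambda}{72}.$$

*(iii) The bound $\Omega(l\Lambda)$ for $m>l2^{\sqrt l}$ and $k\ge ml$.* Here the adversary refills the offline cache using queries that the online algorithm hits, and to which it therefore cannot react. Assume that $l$ is large, and put
$$A=\lceil l^{1/4}\rceil,\qquad t=\Big\lfloor\frac{\ln m}{\ln(A/12)}\Big\rfloor+1 .$$
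Then $t\ge A$ and $t=\Theta(1/\Lambda)$. If $t>l$ the claim is trivial, so let $t\le l$.

Fix a set $X$ of $Ak$ pages. A round now begins by requesting all of $X$ in $\lceil Ak/l\rceil$ queries. It then repeats the following step up to $A$ times.

If at least $k/3$ pages of $X$ are in no cache, request $\lfloor k/3\rfloor$ of them one at a time and end the round. Each of these queries is a miss.

Otherwise, assign each cached page of $X$ to one cache that holds it. Cut each of the resulting classes into $l$-sets, discarding fewer than $ml\le k$ pages in total. This leaves at least $(A-2)k/l$ disjoint $l$-sets, each contained in a cache.

Let $Y$ be the union of $\lfloor k/(3l)\rfloor$ of these sets, chosen uniformly at random. A given cache holds at most $k/(3(A-2))\le k/A$ pages of $Y$ in expectation. Hoeffding's inequality [6] says that a sum of $s$ values in $[0,l]$, sampled without replacement, exceeds its mean by $\delta$ with probability at most $e^{-2\delta^2/(sl^2)}$. So the cache holds more than $2k/A$ pages of $Y$ with probability at most $e^{-6k/(A^2l)}<1/m$.

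Fix a choice of $Y$ for which every cache holds at most $2k/A$ of its pages. Request the $l$-sets that form $Y$. They are all hits, so no online cache changes.

Now call all pages of $Y$ *unused*. While at least $k/6$ are unused, request a set of at most $t$ unused pages that is contained in no cache, and call these pages used. Such a set exists. No unused page has been fetched since $Y$ was chosen, so each cache holds at most a fraction $12/A$ of the unused pages, and $m(12/A)^t<1$. The step thus forces at least $(k/6-l)/t\ge k/(7t)$ misses.

The online cost of a round is at least $\min\{\lfloor k/3\rfloor,Ak/(7t)\}=Ak/(7t)$. The offline algorithm uses one third of its cache for the current $Y$ and one third for the current query. In the last third it keeps, from the opening queries onward, the pages that will be requested one at a time. Its cost per round is at most $\lceil Ak/l\rceil+Ak/(3l)\le2Ak/l$.

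The ratio is therefore at least $l/(14t)=\Omega(l\Lambda)$. ∎

## 4 Randomized Distributed Caching

**Theorem 4.1.** *Let $l\ge2$ and $k\ge l^2$. There is a randomized algorithm with ratio $O(l\log k/\log2m)$ if $m\le l$, and with ratio $O(l+l\log l/\log(m-l))$ if $m\ge l+2$.*

**Theorem 4.2.** *Let $l\ge2$ and $k\ge l^2$. Every randomized algorithm has ratio $\Omega(l\log k/\log2m)$ if $m\le l$, and ratio $\Omega(l\log l/\log m)$ if $l<m\le l2^{\sqrt l}$.*

These bounds match for $m\le l$ and for $l+\sqrt l\le m\le l^2$. For $l^2<m\le l2^{\sqrt l}$, the lower bound is matched by Theorem 3.1.

### 4.1 The Team Marking Algorithm

We choose the parameters as follows.

- If $m\le l$, put $r=m$ and $g=0$.
- If $m\ge l+2$, put $r=\min\{l,m-l-1\}$ and $g=\lfloor k/l\rfloor$.

Let $d=1+\lfloor\log_4r\rfloor\le l$, and form one $d$-team from at most $r$ caches.

When $g>0$, another $l+1$ caches simulate a virtual cache with $k+g$ slots, as in [8]. Choose $l+1$ disjoint sets of $g$ slots, and let the $i$-th of these caches hold everything outside the $i$-th set. Any $l$ pages of the virtual cache avoid one of the sets, so they lie together in one real cache.

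Split the whole query sequence, including hits, greedily into phases of at most $k+g$ distinct pages. The *head* of a phase is its longest prefix with at most $k$ distinct pages, and the *tail* is the rest. This partition does not depend on the random choices. The team is updated in heads and the virtual cache in tails. If $g=0$, all tails are empty.

Let $P$ be the set of pages of the previous head, let $M$ be the set of pages requested so far in the current head, and put $U=P\setminus M$. Each page of $P\cup M$ carries a set of *labels* from $[2d-1]$. The *nominal content* of the team's cache with index $S$ is the set of pages of $P\cup M$ that have no label in $S$. Labels let the algorithm learn from hits, during which it cannot fetch.

> **Algorithm 3: Team Marking.** When a head begins, set $P\leftarrow M$ and $M\leftarrow\emptyset$, keeping the labels on $P$. Create $2d-1$ empty blocks and draw a uniformly random order of $P$.
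>
> For each query $Q$ of the head, hit or miss:
>
> 1. Give all labels to each page of $Q\setminus(P\cup M)$. Add $Q$ to $M$ and delete its pages from the blocks. Put $s=\lceil|M\setminus P|/d\rceil$.
> 2. If $|U|\ge(2d-1)s$, fill every block to size $s$ with the earliest pages of $U$ that are in no block. A page entering block $a$ receives label $a$. Otherwise, give all labels to every page of $U$.
> 3. If $Q$ is a miss, erase all labels on $Q$ and set each team cache to its nominal content.
>
> After a miss on a query $Q$ of the tail, delete from the virtual cache all pages not yet requested in this phase, and insert the missing pages of $Q$.

A nominal content gains pages only in step 3. Hence each team cache always contains its nominal content, and it fetches only pages of the missed query. In step 3, a nominal content either lies inside $M$ or omits at least $ds\ge|M\setminus P|$ pages of $P$. So it has at most $k$ pages.

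**Proof of Theorem 4.1.** Let $P_j$ and $P_j^+$ be the page sets of the $j$-th head and the $j$-th phase. For $j\ge2$, put
$$w_j=|P_{j-1}^+\cup P_j^+|-k\ge g+1,\qquad h_j=w_j+2l.$$
By Lemma 2.1, $\sum_{j\ge2}h_j\le6l\,\mathrm{OPT}$. A completed head has more than $k-l$ pages, so $|P_j\setminus P_{j-1}|+l\le h_j$. In particular, $(2d-1)s\le2h_j$ throughout head $j$.

*Misses in heads.* A missed query lies in no nominal content, so the labels on its pages meet every index $S$. By Lemma 2.2, step 3 then erases at least $d$ labels. It therefore suffices to count the labels given out and divide by $d$. The first head gives out at most $2dk$ labels.

In head $j\ge2$, step 1 gives out at most $2dh_j$ labels. Once the second branch of step 2 applies, it applies until the head ends. It gives out labels only the first time, and at most $4dh_j$ of them.

While the first branch applies, the blocks consist of the first $(2d-1)s$ pages of $U$ in the random order. Since $U$ and $s$ are determined by the query sequence, a given page of $U$ is in a block with probability at most $\min\{1,2h_j/|U|\}$. Every page that enters a block is either deleted from it during this period or is still there when the period ends. The expected number of entries is thus at most
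$$2h_j+\sum_{v=1}^k\min\Big\{1,\frac{2h_j}v\Big\}\le4h_j+2h_j\ln^+\frac k{h_j},$$
where $\ln^+z=\max\{0,\ln z\}$. The expected number of misses in heads is therefore
$$O(k)+\sum_{j\ge2}O\Big(h_j+\frac{h_j}d\ln^+\frac k{h_j}\Big).\tag{5}$$

*Misses in tails.* Each such miss inserts at least one page into the virtual cache. The number of insertions exceeds the number of deletions by at most $k+g$.

Suppose that a page $p$ is inserted in phase $i$ and next deleted in phase $i'$. Then $i'>i$ and $p\notin P_{i'}$. Charge the deletion to the first $j>i$ with $p\notin P_j$. Then $j\le i'$, head $j$ is complete, and $p\in P_{j-1}^+\setminus P_j$.

Different deletions of $p$ are charged to different phases, and $|P_{j-1}^+\setminus P_j|\le w_j+l\le h_j$. So the tails contain at most $k+g+6l\,\mathrm{OPT}$ misses.

It remains to evaluate (5). If $m\le l$, then $d=\Theta(\log2m)$, and the ratio is $O(l+l\log k/d)=O(l\log k/\log2m)$. If $m\ge l+2$, then $h_j>k/l$, and the ratio is $O(l+l\log l/d)=O(l+l\log l/\log(m-l))$. ∎

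### 4.2 A Lower Bound for the Competitive Ratio

**Proof of Theorem 4.2.** We use the rounds of Lemma 3.5 with a random query sequence. It suffices to bound the expected cost of a deterministic algorithm on this sequence, and then average over the algorithm's random choices.

If $m\le l$, take $c=8l$ and assume that $k$ is large. If $m>l$, take $c$ as in Lemma 3.6 and assume that $l$ is large. In both cases $3\lambda/c\le1/2$.

While $x\ge2$, perform the following step. Move $t=\lceil2x\lambda\rceil$ uniformly random pages from $U$ to $M$. Then request every nonempty subset of $M$ with at most $l$ pages. Since $t\le3x\lambda=3\lambda|U|/c\le|U|/2$, the condition $x\ge1$ is preserved.

Consider the caches at the start of a step. Their contents are fixed before the $t$ pages are drawn. Each weak cache already lacks a page of $M$. By (4), with probability at least $1/2$, every strong cache lacks one of the $t$ pages. In that event, some requested set is contained in no cache:

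- If $m\le l$, take one missing page of the enlarged $M$ for each cache.
- If $m>l$, take the $t\le3l/8$ new pages together with the set $B$ of Lemma 3.6.

The caches cannot change before a miss, so in that event the step contains a miss.

Each step multiplies $x$ by at least $1-3\lambda/c\ge e^{-6\lambda/c}$. A round therefore has at least $c\ln(k/2c)/(6\lambda)$ steps. By Lemma 3.5, the ratio is at least
$$\frac{l\ln(k/2c)}{12\ln(2m)}.$$
Finally, $k/(2c)\ge\sqrt k/16$ when $m\le l$, and $k/(2c)\ge\sqrt l/34$ when $m>l$. ∎

**Remark 2.** Theorem 4.2 and parts (i) and (ii) of the proof of Theorem 3.2 place no restriction on what is fetched after a miss. These lower bounds hold even if one miss allows the algorithm to reload all $m$ caches with arbitrary pages.

## 5 Conclusion

For $l\ge2$, we determined the deterministic competitive ratio of distributed file-bundle caching up to absolute constants for every $m$, provided that $k\ge\max\{l^2,ml\}$. When $m\le l2^{\sqrt l}$, the condition $k\ge l^2$ is enough. Under that condition we also determined the randomized ratio for $m\le l$ and for $l+\sqrt l\le m\le l2^{\sqrt l}$.

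Several cases remain open. For randomized algorithms with $l<m<l+\sqrt l$, our bounds differ by a factor of at most $O(\log\log l)$, and we give no matching randomized lower bound for $m>l2^{\sqrt l}$. The deterministic upper bound is not known to be tight when $m$ exceeds both $l2^{\sqrt l}$ and $k/l$. We have not treated caches smaller than $l^2$, or an offline benchmark that has several caches of its own.

## Appendix I: An Auxiliary Lemma

**Lemma A.1.** *Let $\phi(z)=z\ln(em/z)$ and $\lambda=\ln(2m)$.*

*(a) $\int_1^m dz/\phi(z)=\ln\ln(em)$.*

*(b) If $m>l\ge2$, then $\int_1^{\min\{m,400l\}}dz/\phi(z)=O(\Lambda)$.*

*(c) If $l$ is sufficiently large and $l\ln l\le m\le l2^{\sqrt l}$, then $\int_2^{l/(17\lambda)}dz/\phi(z)\ge\Lambda/18$.*

*Proof.* An antiderivative of $1/\phi$ is $-\ln\ln(em/z)$, which gives (a). For the other parts, put $a=\ln(em/l)\ge1$.

(b) The integral over $[1,l]$ equals $\Lambda$. On the remaining interval, $\ln(em/z)\ge\max\{1,a-6\}\ge a/7$, so that interval contributes at most $42/a$. By concavity, $\Lambda\ge\ln(1+(\ln2)/a)\ge1/(2a)$.

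(c) Since $m\ge l\ln l$, we have $\lambda\le a+\ln l\le2e^a$, and so $\ln(17\lambda)\le5a$. Since $\lambda\le\sqrt l$ and $l$ is large, we also have $\ln(l/(34\lambda))\ge\frac13\ln l$. The integral equals
$$\ln\Big(1+\frac{\ln(l/(34\lambda))}{a+\ln(17\lambda)}\Big)\ge\ln\Big(1+\frac{\ln l}{18a}\Big)\ge\frac{\Lambda}{18},$$
where the last step is again by concavity. ∎
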